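# Break-Even Cutoffs Give a Short Proof of the Access Thresholds for Dropping a Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Garg, Li, and Monachou on test requirements in admissions. It states that dropping a test raises diversity, or the academic merit of a given group, exactly when access to the test lies below a threshold. We prove each part in a few lines, by checking whether the school fills its seats at a single break-even cutoff. The proof uses no differentiation and no Gaussian tail inequality, and it never solves for the cutoff of the test-based policy. It gives exact thresholds, needs fewer assumptions, and extends beyond Normal distributions. The exact thresholds also correct the formulas in the original appendix, which treat a mixture of two Normal distributions as Normal.

## 1 Introduction

A school that requires a test learns more about each applicant, but it loses the students who cannot take the test. Garg, Li, and Monachou (2026), henceforth GLM, model this tension for a Bayesian school facing two groups of students. Their Theorem 1 shows that the effect of dropping the test, on diversity and on each group's academic merit, is governed by a threshold in test access.

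**Background.** GLM's proof starts from a closed form for the admission cutoff. For academic merit, it substitutes this form into a Normal hazard rate and differentiates an expression in the access level. It then applies an intermediate value argument, one endpoint of which comes from a separate theorem on markets without barriers. The cutoff, however, is a quantile of a mixture of two Normal distributions. The closed form is the quantile of one Normal distribution with the same mean and variance, and the two generally differ.

**Research question.** *Can the two policies be compared without computing the cutoff of the test-based policy?*

**Contributions.** We show that they can. For each metric we identify a cutoff at which the policies break even. The actual cutoff lies below it exactly when too few applicants clear it to fill the class. That condition is linear in the relevant access level, so the threshold can be read off.

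This proves GLM's Theorem 1 in full, with explicit thresholds and without their assumptions on precisions, selectivity, or the order of the access levels. It also gives a short treatment of their Theorem 2, on markets without barriers. GLM's appendix adds closed-form criteria and a claim that the thresholds lie in $(0,1]$. We show by example that these additions fail, and we give their exact replacements.

**Organization.** Section 2 states the model, and Section 3 defines the break-even cutoffs. Section 4 presents the results, and Section 5 concludes. Appendix A contains the proofs. The proof of the main theorem consists of Appendices A.1 and A.2.

### 1.1 Related Work

**Statistical discrimination.** The Gaussian signal model and its updating rule go back to Phelps (1972). Emelianov et al. (2022) study selection under group-dependent noise, and Liu and Garg (2021) extend GLM's model to test-optional policies. The model and the threshold statements below are due to GLM, and we know of no other proof of their theorem. Two of their arguments are close to ours. Their diversity proof observes that a higher cutoff displaces group $A$ students. Their analysis of affirmative action, where each group has its own cutoff, finds a threshold by equating merit under the two policies. Our comments refer to the June 2026 arXiv version of their paper.

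**Cutoffs in large markets.** Describing admissions by a cutoff that equates demand and capacity is standard; see Azevedo and Leshno (2016), and Castera et al. (2025) for comparative statics across groups. It is also well known that merit rises with the cutoff (e.g., Bentley et al. 2026, Corollary 1). Our contribution is to evaluate demand at the break-even cutoffs. We prove the standard facts that we use.

## 2 Model

We use GLM's baseline model. Groups $A$ and $B$ have masses $\pi_A=1-\pi$ and $\pi_B=\pi$, where $0<\pi<1$. In both groups, skill is $q\sim\mathcal N(\mu,\sigma^2)$. A student in group $g$ has $K\ge2$ features $\theta_k=q+\epsilon_k$. The noise terms $\epsilon_k\sim\mathcal N(\mu_{gk},\sigma_{gk}^2)$ are independent of each other and of $q$.

Feature $K$ is the test. A fraction $\gamma_g\in(0,1]$ of group $g$ has access to it. Within a group, access is independent of skill and features.

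**Admissions policy.** Under $P_{\rm full}$, the school observes the features in ${\rm full}=\{1,\dots,K\}$, and only students with access apply. Under $P_{\rm sub}$, it observes those in ${\rm sub}=\{1,\dots,K-1\}$, and everyone applies. Under $P_S$ it forms the estimate
$$\tilde q=\mathbb E[q\mid(\theta_k)_{k\in S},g]$$
and admits the mass $C\in(0,1)$ of applicants with the highest estimates. Like GLM, we consider only over-demanded markets:
$$\pi_A\gamma_A+\pi_B\gamma_B>C.\tag{1}$$

**Metrics.** The *diversity level* $\tau(P)$ is group $B$'s share of the admitted class. The *academic merit of group $g$* is the mean skill of its admitted students. The *individual fairness gap* $I(q;P)$ is the admission probability at skill $q$ in group $A$ minus that in group $B$.

**Notation.** Let $p_{g,S}=\sum_{k\in S}\sigma_{gk}^{-2}$ be the total precision. We write $\phi$ and $\Phi$ for the standard Normal density and CDF, $\bar\Phi=1-\Phi$, and ${\rm HR}=\phi/\bar\Phi$.

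## 3 Intuition: The role of break-even cutoffs

### 3.1 Skill estimates and demand

We first record two standard facts.

**Lemma 1 (Estimates and merit).** *Fix a group $g$ and a policy $P_S$.*

*(i) Among applicants, $\tilde q\sim\mathcal N(\mu,s_{g,S}^2)$, where $s_{g,S}^2=\sigma^2p_{g,S}/(\sigma^{-2}+p_{g,S})$.*

*(ii) If the school admits the applicants with $\tilde q>t$, the group's academic merit is $\mathbb E[\tilde q\mid\tilde q>t,g,P_S]$. As a function of $t$, this is a strictly increasing bijection from $\mathbb R$ onto $(\mu,\infty)$.*

Under $P_{\rm full}$, write
$$G_g(t)=\mathbb P(\tilde q>t\mid g,P_{\rm full}),\qquad M_g(t)=\mathbb E[\tilde q\mid\tilde q>t,g,P_{\rm full}].$$
Neither function depends on access. The *demand* at $t$ is the mass of applicants who clear $t$:
$$D(t)=\pi_A\gamma_AG_A(t)+\pi_B\gamma_BG_B(t).$$
Demand is continuous and strictly decreasing, from $\pi_A\gamma_A+\pi_B\gamma_B$ to $0$. By (1), a unique cutoff $t_{\rm full}$ satisfies $D(t_{\rm full})=C$. Hence, for every real $c$,
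$$t_{\rm full}<c\iff D(c)<C.\tag{2}$$

Policy $P_{\rm sub}$ likewise has a unique cutoff $t_{\rm sub}$. Let $r_g\in(0,1)$ be the fraction of group $g$ that it admits, and let $m_g$ be their academic merit. These numbers do not depend on access, and
$$\pi_Ar_A+\pi_Br_B=C.\tag{3}$$

### 3.2 Break-even cutoffs

We ask which cutoff would make the test-based policy reproduce a given test-free outcome.

**Academic merit.** Lemma 1(ii), applied to $P_{\rm sub}$, gives $m_g>\mu$. Applied to $P_{\rm full}$, it then gives a unique $c_g$ with
$$M_g(c_g)=m_g.$$
This cutoff depends on neither access level.

**Diversity level.** If $\gamma_A>r_A$, there is a unique $c_0$ with
$$\gamma_AG_A(c_0)=r_A.$$
At this cutoff, group $A$ receives as many seats as it does without the test. If $\gamma_A\le r_A$, we set $c_0=-\infty$ and $G_B(c_0)=1$. In both cases $c_0$ does not depend on $\gamma_B$.

## 4 Analysis of the model

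### 4.1 Dropping the test with barriers

Applying (2) at the break-even cutoffs gives the main theorem.

**Theorem 1 (Access thresholds).** *For all access levels satisfying (1), the following hold.*

*(i)* Diversity level: *$\tau(P_{\rm sub})>\tau(P_{\rm full})$ if and only if*
$$\gamma_B<\bar\gamma:=\frac{r_B}{G_B(c_0)}.$$

*(ii)* Academic merit: *Let $\{g,h\}=\{A,B\}$. The merit of group $g$ is strictly higher under $P_{\rm sub}$ than under $P_{\rm full}$ if and only if*
$$\gamma_g<\bar{\bar\gamma}_g:=\frac{C-\pi_h\gamma_hG_h(c_g)}{\pi_gG_g(c_g)}.$$

*The threshold $\bar\gamma$ does not depend on $\gamma_B$, and $\bar{\bar\gamma}_g$ does not depend on $\gamma_g$.*

A threshold outside the feasible range of access levels means that the comparison goes the same way throughout that range. Part (ii) also shows that the pairs $(\gamma_A,\gamma_B)$ at which a group's merit improves are the feasible pairs in a half-plane.

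**Explicit form.** Put $\lambda_g=s_{g,\rm full}/s_{g,\rm sub}>1$ and $z_{g,S}=(t_S-\mu)/s_{g,S}$. Then $r_g=\bar\Phi(z_{g,\rm sub})$. Since $\int_z^\infty x\phi(x)\,dx=\phi(z)$, the merit of group $g$ under $P_S$ is $\mu+s_{g,S}{\rm HR}(z_{g,S})$. Therefore
$$c_g=\mu+s_{g,\rm full}\,{\rm HR}^{-1}\!\left(\frac{{\rm HR}(z_{g,\rm sub})}{\lambda_g}\right),$$
and, when $\gamma_A>r_A$,
$$\bar\gamma=r_B\Big/\bar\Phi\!\left(\frac{s_{A,\rm full}}{s_{B,\rm full}}\,\bar\Phi^{-1}\!\Big(\frac{r_A}{\gamma_A}\Big)\right).$$

**General distributions.** The proof uses Normality only to know that $\tilde q$ has an everywhere positive density in each group and under each policy. Theorem 1 therefore holds for any integrable skill distribution and any features with this property.

### 4.2 Dropping the test without barriers

The same cutoffs handle GLM's companion result. The proof of Theorem 1 does not use it.

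**Theorem 2 (Full access).** *Let $\gamma_A=\gamma_B=1$ and $C<1/2$.*

*(i)* Diversity level: *$\tau(P_{\rm sub})>\tau(P_{\rm full})$ if and only if $\lambda_A>\lambda_B$, that is,*
$$\frac{p_{A,\rm sub}(\sigma^{-2}+p_{A,\rm full})}{p_{B,\rm sub}(\sigma^{-2}+p_{B,\rm full})}<\frac{\sigma_{AK}^{-2}}{\sigma_{BK}^{-2}}.$$

*(ii)* Individual fairness: *For each $g$ there is a $q_g$ such that dropping the test lowers the admission probability at skill $q$ exactly when $q>q_g$. If $p_{A,\rm sub}>p_{B,\rm sub}$, dropping the test raises $I(q;\cdot)$ for all sufficiently high $q$ and lowers it for all sufficiently low $q$.*

*(iii)* Academic merit: *We have $c_g<t_{\rm sub}<t_{\rm full}$, so dropping the test strictly lowers the merit of both groups.*

The condition in (ii) is GLM's convention that features are less informative for group $B$, applied to $P_{\rm sub}$. Unequal precisions under $P_{\rm full}$ alone do not suffice. If $p_{A,\rm sub}=p_{B,\rm sub}$ and $p_{A,\rm full}>p_{B,\rm full}$, the test-free gap is identically zero, while the test-based gap is positive for large $q$.

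### 4.3 Comparison with the original formulas

GLM's Appendix D.4 restates their theorem with explicit criteria. These rest on the cutoff formula
$$\hat t_S=\mu+\bar\Phi^{-1}\!\left(\frac{C}{w_A+w_B}\right)\sqrt{\frac{w_As_{A,S}^2+w_Bs_{B,S}^2}{w_A+w_B}},$$
where $w_g$ is the mass of group $g$ applicants under $P_S$. Write $\hat z_{g,S}=(\hat t_S-\mu)/s_{g,S}$. Their criteria for improved diversity and improved merit are, respectively,
$$\gamma_B\bar\Phi(\hat z_{B,\rm full})<\bar\Phi(\hat z_{B,\rm sub}),\qquad {\rm HR}(\hat z_{g,\rm full})\le\lambda_g^{-2}\,{\rm HR}(\hat z_{g,\rm sub}).\tag{4}$$

The exact criteria have $z$ in place of $\hat z$ and $\lambda_g^{-1}$ in place of $\lambda_g^{-2}$, with strict inequality for strict improvement. Theorem 1 solves them for the access levels. GLM's accompanying monotonicity claim holds for the exact cutoff: raising either $\gamma_g$ raises $D$, and hence raises $t_{\rm full}$.

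Appendix A.4 gives an instance, satisfying all of GLM's assumptions, in which both criteria in (4) give the wrong answer. It also shows that the thresholds need not lie in $(0,1]$. Neither point affects the theorem as stated in GLM's main text.

## 5 Conclusion

Whether dropping a test improves diversity or a group's merit depends on one count: the mass of applicants above a break-even cutoff. This count is linear in the relevant access level, which explains both why the thresholds exist and what they equal. GLM's qualitative conclusion thus holds well beyond Normal distributions, and numerical applications should use the thresholds of Theorem 1.

## Appendix A: Proofs of statements

### A.1 Estimates and merit (Proof of Lemma 1)

Access is independent of skill and features, so applicants have the same distribution as their group.

*Proof of Part (i).* Write $p=p_{g,S}$. Multiply the prior density by the likelihoods and complete the square. The posterior of $q$ is Normal with variance $1/(\sigma^{-2}+p)$ and mean
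$$\tilde q=\frac{\sigma^{-2}\mu+\sum_{k\in S}\sigma_{gk}^{-2}(\theta_k-\mu_{gk})}{\sigma^{-2}+p}.\tag{5}$$
This is affine in a Gaussian vector, hence Normal. By the laws of total expectation and variance, it has mean $\mu$ and variance $\sigma^2-1/(\sigma^{-2}+p)=s_{g,S}^2$. ∎

*Proof of Part (ii).* The observed features determine the event $\{\tilde q>t\}$. By the tower property, the mean of $q$ on this event equals the mean $M(t)$ of $\tilde q$ on it.

Since $\tilde q$ has a positive density, $M$ is continuous. It satisfies $M(t)>t$ and tends to $\mu$ as $t\to-\infty$. For $t<t'$, the value $M(t)$ is an average, with positive weights, of $M(t')>t'$ and the mean of $\tilde q$ on $(t,t']$. Hence $M(t)<M(t')$. These facts give the bijection. ∎

### A.2 Dropping the test with barriers (Proof of Theorem 1)

*Proof of Part (i).* Both policies fill $C$ seats. So dropping the test gives group $B$ more seats exactly when it gives group $A$ fewer, that is, when $\gamma_AG_A(t_{\rm full})>r_A$. If $\gamma_A>r_A$, then
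$$\gamma_AG_A(t_{\rm full})>r_A\iff t_{\rm full}<c_0\iff D(c_0)<C\iff\gamma_BG_B(c_0)<r_B.$$
The first step holds because $G_A$ is strictly decreasing, and the second is (2). The third subtracts $\pi_Ar_A$ from both sides and uses (3).

If $\gamma_A\le r_A$, then $\gamma_AG_A(t_{\rm full})<r_A$, while (1) and (3) force $\gamma_B>r_B=\bar\gamma$. Both sides of the claimed equivalence are then false. ∎

*Proof of Part (ii).* By Lemma 1(ii) and (2),
$$M_g(t_{\rm full})<m_g\iff t_{\rm full}<c_g\iff\pi_g\gamma_gG_g(c_g)+\pi_h\gamma_hG_h(c_g)<C.$$
Solving the last inequality for $\gamma_g$ gives the claim. ∎

### A.3 Dropping the test without barriers (Proof of Theorem 2)

Translate so that $\mu=0$. Since $C<1/2$, we have $t_{\rm sub}>0$. By Lemma 1(i), $G_g(\lambda_gt_{\rm sub})=r_g$ for both groups.

*Proof of Part (i).* Here $c_0=\lambda_At_{\rm sub}$. By Theorem 1, diversity improves exactly when $G_B(\lambda_At_{\rm sub})<r_B=G_B(\lambda_Bt_{\rm sub})$, that is, when $\lambda_A>\lambda_B$. The displayed form follows from the identity
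$$\lambda_g^2=1+\frac{\sigma^{-2}\sigma_{gK}^{-2}}{p_{g,\rm sub}(\sigma^{-2}+p_{g,\rm full})}.\qquad∎$$

*Proof of Part (ii).* By (5), the admission probability at skill $q$ is $\Phi(\sqrt{p_{g,S}}\,q-b_{g,S})$, where $b_{g,S}=t_S(\sigma^{-2}+p_{g,S})/\sqrt{p_{g,S}}$. The argument of $\Phi$ is affine in $q$ and steeper under $P_{\rm full}$. The two lines cross once, which defines $q_g$.

Now let $p_{A,\rm sub}>p_{B,\rm sub}$. Among the four pairs $(g,S)$, the pair $(B,{\rm sub})$ has strictly the smallest slope. Recall that $\log\bar\Phi(x)\sim-x^2/2$ as $x\to\infty$. So this pair's admission probability dominates the other three as $q\to-\infty$, with all three ratios tending to zero. Its rejection probability dominates in the same way as $q\to+\infty$.

The difference $I(q;P_{\rm sub})-I(q;P_{\rm full})$ is a signed sum of the four admission probabilities, in which $(B,{\rm sub})$ has a minus sign. It is also a signed sum of the four rejection probabilities, in which $(B,{\rm sub})$ has a plus sign. It is therefore negative for sufficiently low $q$ and positive for sufficiently high $q$. ∎

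*Proof of Part (iii).* We have $G_g(t_{\rm sub})>G_g(\lambda_gt_{\rm sub})=r_g$. Thus $D(t_{\rm sub})>C$, and so $t_{\rm full}>t_{\rm sub}$.

The other inequality follows from the standard likelihood-ratio argument. Let $f_1$ and $f_0$ be the densities of $\tilde q$ in group $g$, conditional on $\tilde q>t_{\rm sub}$, under $P_{\rm full}$ and $P_{\rm sub}$ respectively. The ratio $f_1/f_0$ is proportional to $\exp\big(x^2(s_{g,\rm sub}^{-2}-s_{g,\rm full}^{-2})/2\big)$, which strictly increases on $(t_{\rm sub},\infty)$. Both densities integrate to one, so $f_1-f_0$ changes sign once, from negative to positive, at some $x_0$. Hence
$$M_g(t_{\rm sub})-m_g=\int_{t_{\rm sub}}^\infty(x-x_0)\big(f_1(x)-f_0(x)\big)\,dx>0.$$
Thus $c_g<t_{\rm sub}$. ∎

### A.4 Examples for Section 4.3

Take $\mu=0$, $\sigma=8$, $\pi=1/2$, and
$$(s_{A,\rm sub},s_{B,\rm sub})=(4,2),\qquad(s_{A,\rm full},s_{B,\rm full})=(7,6).$$
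By Lemma 1(i), any values with $0<s_{g,\rm sub}<s_{g,\rm full}<\sigma$ can be realized with two features. Let $C=(\bar\Phi(1)+\bar\Phi(2))/2\approx0.0907$. Then $t_{\rm sub}=4$, whereas $\hat t_{\rm sub}=\sqrt{10}\,\bar\Phi^{-1}(C)\approx4.226$.

We use the values ${\rm HR}(0)\approx0.798$, ${\rm HR}(1)\approx1.525$, ${\rm HR}(2)\approx2.373$, and ${\rm HR}(2.1)\approx2.462$.

**The criteria in (4).** Let $\gamma_B=0.04$ and $\gamma_A=4C-0.04$. The test-based pool has mass $2C$, so $t_{\rm full}=\hat t_{\rm full}=0$.

- Dropping the test raises group $B$'s admission rate from $0.02$ to $\bar\Phi(2)\approx0.0228$. The first criterion predicts no improvement, since $\bar\Phi(\hat z_{B,\rm sub})<\bar\Phi(2.1)<0.018$.
- Group $A$'s merit rises from $7\,{\rm HR}(0)\approx5.59$ to $4\,{\rm HR}(1)\approx6.10$. The second criterion predicts no improvement, since $\lambda_A^{-2}{\rm HR}(\hat z_{A,\rm sub})<\frac{16}{49}{\rm HR}(2)<{\rm HR}(0)$.
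- Correcting only the exponent is not enough. Group $B$'s merit falls from $6\,{\rm HR}(0)\approx4.79$ to $2\,{\rm HR}(2)\approx4.75$, yet $\lambda_B^{-1}{\rm HR}(\hat z_{B,\rm sub})>\frac13{\rm HR}(2.1)>{\rm HR}(0)$.

**The range of the thresholds.** Keep the same instance but let $\gamma_A=1$. For every $\gamma_B\in(0,1]$,
$$D(t_{\rm sub})>\tfrac12\bar\Phi(4/7)>0.14>C,$$
so $t_{\rm full}>t_{\rm sub}$. The inequality $t_{\rm sub}>c_B$ from Theorem 2(iii) does not involve access. Dropping the test therefore lowers group $B$'s merit at every $\gamma_B$, and no positive threshold exists.

In the other direction, replace the standard deviations by $(3,2)$ under $P_{\rm sub}$ and $(7,4)$ under $P_{\rm full}$. Then $\lambda_A>\lambda_B$, so diversity improves even at $\gamma_A=\gamma_B=1$. Hence $\bar\gamma>1$.
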